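# Failure Penalties in Entropy-Regularized Reinforcement Learning: Convergence on General Spaces and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Failure penalties are a common way to impose state constraints in entropy-regularized reinforcement learning (RL). For deterministic dynamics on finite spaces, Massiani, von Rohr, Haverbeck and Trimpe proved that the penalized optimal policy approaches the constrained one as the penalty $p$ grows. We prove convergence for stochastic dynamics on arbitrary Borel spaces, at every state of finite constrained value, with no continuity or compactness assumption. We then obtain matching upper and lower rates in three settings. With finitely many actions, uniform convergence is either exponential or false. For a class of unstable continuous systems that includes the torque-limited pendulum, convergence is polynomial, and the probability of an unsafe action and the policy error have two different, explicit exponents. For an unstable scalar system with bounded action noise, both decay only as $\exp(-\Theta(\sqrt{\ln p}))$, and we find the constant in the exponent.

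## 1 Introduction

A safe controller must keep the state out of a failure set. Model-free RL cannot enforce this directly, because it does not know which actions lead to failure. One therefore subtracts a penalty $p$ upon failure and runs an unconstrained algorithm such as soft actor-critic [6]. This work determines when that procedure recovers the constrained solution, and how large $p$ has to be.

The starting point is the main theorem of Massiani et al. [1, Theorem 2]. It assumes finite state and action spaces and deterministic dynamics. It states that, for $p$ large, the penalized policy gives probability at most $\delta$ to each action leaving the viability kernel and is within $\epsilon$ of the constrained policy. The proof yields a sufficient penalty for $\delta$, but no rate for $\epsilon$.

That proof uses a positive lower bound on the discounted risk of all unsafe actions. Continuous systems, including the pendulum used in the experiments of [1], need not have one. A state just outside the viability kernel can survive for an arbitrarily long time, and discounting then hides the penalty. We show that convergence persists without this bound, but is slower.

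**Contributions.**

1. We extend the approximation theorem to all Borel models with bounded rewards (Theorem 1). For finite action spaces, we characterize when convergence is uniform (Corollary 1).
2. For deterministic systems that expand away from the boundary of the viability kernel, we determine both errors up to constant factors, jointly in the penalty and in the distance to the boundary (Theorem 2). We also show that the mode is safe outside a thin layer (Corollary 2).
3. We show that arbitrarily small action noise can destroy every polynomial rate (Theorem 3).

Section 2 reviews earlier work, and Sections 3 and 4 set up the problem. Section 5 states the results and Section 6 applies them to examples. All proofs are in the appendix.

## 2 Related work

**Penalties and viability.** Without entropy, a finite penalty is exact when the time to failure is bounded [2]. The entropy-regularized case was treated in [1], which is the closest work and supplies our framework. Monotone convergence of unregularized penalized values also appears in [4, 5], where safety is deduced if the limit problem has an optimal policy of finite value. Theorem 1 constructs the limit policy and proves that the penalized policies converge to it. Its verification step is the classical one from negative dynamic programming [7].

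**Rates for entropy regularization.** Dividing the penalized objective by $p$ turns a large penalty into a small temperature. For finite Markov decision processes, Müller and Cayci [3] proved that the small-temperature error is exponentially small, with upper and lower bounds matching up to a polynomial factor. The finite-state case of Corollary 1 is the counterpart of their result, and we claim no novelty for its exponent. Theorems 2 and 3 concern problems in which the gap behind that exponent is zero.

**Boundary layers and exponents.** The ratio of the discount rate to an expansion rate is known as a Hölder exponent of value functions [8]. Logarithmic blow-up of a value function at a state constraint is known for controlled diffusions [9]. The equation defining our second exponent is of the Cramér type used by Kesten and Goldie [10, 11]. Log-squared asymptotics like those behind Theorem 3 are classical for sums with geometric weights [12]. To our knowledge, the rates in Theorems 2 and 3 are new.

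## 3 Preliminaries

### 3.1 Entropy-regularized RL

The state space $\mathcal X$ and action space $\mathcal A$ are standard Borel spaces. The transition kernel is $P$, and $Pv(x,a)=\int v\,dP(\cdot|x,a)$. The reward $r$ is bounded and measurable, the discount factor is $\gamma\in(0,1)$, and the temperature is $\alpha>0$. A policy $\pi$ is a Markov kernel from $\mathcal X$ to $\mathcal A$.

Entropy is measured relative to a probability measure $\mu$ on $\mathcal A$, which gives the objective

$$J(x,\pi)=\mathbb E_x^\pi\sum_{t\ge0}\gamma^t\big[r(X_t,A_t)-\alpha\,\mathrm{KL}(\pi(\cdot|X_t)\,\|\,\mu)\big]\in[-\infty,\infty).$$

For uniform $\mu$, this is the usual objective with Shannon or differential entropy, up to an additive constant.

### 3.2 Viability

Let $\mathcal X_{\rm C}$ be a measurable failure set. A policy is *safe from $x$* if, almost surely, $X_t\notin\mathcal X_{\rm C}$ for all $t\ge1$. The *viability kernel* $\mathcal X_{\rm V}$ consists of the states from which some policy is safe.

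A bounded measurable cost $c\ge0$ has risk $\bar\rho(x,\pi)=\mathbb E_x^\pi\sum_t\gamma^tc(X_t,A_t)$. Following [1], we call $c$ a *dynamic indicator* if, for $x\in\mathcal X_{\rm V}$, the risk vanishes exactly for the policies that are safe from $x$. The *canonical* indicator is $c(x,a)=P(\mathcal X_{\rm C}|x,a)$.

## 4 Problem formulation

Fix a dynamic indicator. With $\sup\emptyset=-\infty$, the constrained and penalized values are

$$V(x)=\sup_{\pi\text{ safe from }x}J(x,\pi),\qquad V_p(x)=\sup_\pi\,[J(x,\pi)-p\bar\rho(x,\pi)].$$

As recalled in Appendix A.1, $V_p$ is the unique bounded solution of

$$e^{V_p(x)/\alpha}=\int e^{Q_p(x,a)/\alpha}\mu(da),\qquad Q_p=r-pc+\gamma PV_p. \tag{1}$$

The penalized optimal policy is $\pi_p(da|x)=e^{(Q_p(x,a)-V_p(x))/\alpha}\mu(da)$.

When $\mathcal A$ is infinite, all safe policies from a viable state may have infinite entropy cost. The constrained objective then does not distinguish between them. We therefore work with

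$$\mathcal X_{\rm E}=\{V>-\infty\}\subset\mathcal X_{\rm V},\qquad \mathcal A_{\rm E}(x)=\{a:\ P(\mathcal X_{\rm C}|x,a)=0,\ PV(x,a)>-\infty\}.$$

For finite $\mathcal A$ and uniform $\mu$, we have $\mathcal X_{\rm E}=\mathcal X_{\rm V}$, and $\mathcal A_{\rm E}(x)$ consists of the actions leading almost surely to $\mathcal X_{\rm V}\setminus\mathcal X_{\rm C}$.

Let $\pi^\star$ be the constrained optimal policy, whose existence is part of Theorem 1. For $x\in\mathcal X_{\rm E}$, define

$$\delta_p(x)=1-\pi_p(\mathcal A_{\rm E}(x)|x),\qquad \epsilon_p(x)=\sup_{B}|\pi_p(B|x)-\pi^\star(B|x)|,\qquad h_p(x)=\frac{V_p(x)-V(x)}\alpha .$$

Write $\bar\delta_p$ and $\bar\epsilon_p$ for the suprema over $\mathcal X_{\rm E}$. In the setting of [1], they dominate the two errors considered there.

**Question 1.** Do these errors vanish as $p\to\infty$ without finiteness or determinism?

**Question 2.** Which penalty is necessary and sufficient for a given accuracy?

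## 5 Theoretical results

### 5.1 Relaxing safety constraints on general spaces

**Theorem 1.** *For every model of Section 3 and every dynamic indicator, the following hold.*

*(i) The function $V$ is measurable. The policy given on $\mathcal X_{\rm E}$ by*

$$\pi^\star(da|x)=\mathbf 1_{\mathcal A_{\rm E}(x)}(a)\,e^{(r(x,a)+\gamma PV(x,a)-V(x))/\alpha}\mu(da)$$

*solves the constrained problem from every $x\in\mathcal X_{\rm E}$. Any other solution from $x$ agrees with it at $x$.*

*(ii) As $p\to\infty$, $V_p$ decreases to $V$ on $\mathcal X_{\rm V}$, and*

$$\delta_p(x)\le\epsilon_p(x)\le1-e^{-h_p(x)}\longrightarrow0\qquad\text{for all }x\in\mathcal X_{\rm E}.$$

*(iii) For every $p\ge0$, $\ \bar\delta_p\le\bar\epsilon_p\le\bar\delta_p/(1-\gamma)$.*

*Sketch of proof.* Equation (1) contains an integral where the unregularized Bellman equation has a supremum. Decreasing limits pass through the integral, and the Gibbs policy of the limit is safe and optimal. See Appendix A.1.

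**Remark 1.** Value convergence can fail for $\alpha=0$. Consider a single decision between a safe action of reward $0$ and actions $n\ge1$ of reward $1$ that fail with probability $1/n$. The penalized value is $1$ for every $p$, while the constrained value is $0$.

Let $R^\star(x)=\inf_\pi\bar\rho(x,\pi)$. Then $R=c+\gamma PR^\star$ is the least risk of a state-action pair.

**Corollary 1.** *Let $\mathcal A$ be finite and $\mu$ uniform. Assume that some viable state $x$ has an action outside $\mathcal A_{\rm E}(x)$, and set*

$$\Delta=\inf_{x\in\mathcal X_{\rm V},\ a\notin\mathcal A_{\rm E}(x)}R(x,a),\qquad K=\frac{(\sup r-\inf r)/\alpha+\ln|\mathcal A|}{1-\gamma}.$$

*Then, for all $p\ge0$,*

$$\frac{e^{-K}}{|\mathcal A|}\,e^{-\Delta p/\alpha}\le\bar\delta_p\le\bar\epsilon_p\le\frac{e^{K}}{1-\gamma}\,e^{-\Delta p/\alpha}.$$

*Thus convergence is uniform if and only if $\Delta>0$. This always holds when $\mathcal X$ is finite.*

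In particular, Corollary 1 contains [1, Theorem 2].

### 5.2 Sharp rates for continuous systems

In this subsection and the next, $\mathcal X$ and $\mathcal A$ are metric spaces, the dynamics $x'=f(x,a)$ are deterministic, and $c$ is canonical. We describe the viability kernel by a signed *margin* $d$, and abbreviate $d=d(x)$ and $d'=d(x')$.

**Assumption 1.** There are a bounded measurable function $d:\mathcal X\to\mathbb R$ and constants $\lambda>1$, $m,d_0,u_0>0$ and $\kappa\in(0,1]$ with the following properties. We call $\mathcal S=\{|d|\le d_0\}$ the *strip*. All $O(\cdot)$ terms are uniform.

- **(A1)** On $\mathcal S$, $d'=\Lambda(x)-u(x,a)$, where $u\ge0$ and $\Lambda(x)=\lambda d+O(|d|^{1+\kappa})$. The law of $u(x,\cdot)$ under $\mu$, restricted to $[0,u_0]$, has a density $b(x)t^{m-1}(1+O(t^\kappa))$, with $\ln b$ bounded and Lipschitz.
- **(A2)** On $\{(x,a):x\in\mathcal S,\ u\le u_0\}$, the maps $f$ and $r$ are Lipschitz, and $\operatorname{dist}(a,a^\circ(x))=O(u^\kappa)$ for a Lipschitz map $a^\circ:\mathcal S\to\mathcal A$.
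- **(A3)** For each $t>0$ there is $t'>0$ such that, if $d\ge t$, then $\mu\{d'\ge t'\}\ge t'$ and the law of $d'$ under $\mu$, restricted to $[-t',t']$, has a density at most $1/t'$.
- **(A4)** $\mathcal X_{\rm C}\subset\{d<-d_0\}$. For each $t>0$ there is $N$ such that every trajectory starting in $\{d\le-t\}$ is in $\mathcal X_{\rm C}$ at one of the times $0,\dots,N$.

Near the boundary, the best action $a^\circ$ thus multiplies the margin by about $\lambda$, and $m$ measures how rare the nearly best actions are. Section 6 verifies the assumption for linear systems and for the pendulum.

With $\mathrm B$ the Beta function, define

$$\nu=\frac{\ln(1/\gamma)}{\ln\lambda},\qquad \sigma=1+\frac{\gamma m}{1-\gamma},\qquad \Phi(z)=\gamma\lambda^{-z}\,\frac{\mathrm B(\sigma-z,m)}{\mathrm B(\sigma,m)}\quad(0\le z<\sigma).$$

The function $\Phi$ is log-convex, with $\Phi(0)=\gamma$, $\Phi(1)=1/\lambda$, and $\Phi(z)\to\infty$ as $z\to\sigma$. Hence there is a unique $s\in(1,\sigma)$ with

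$$\Phi(s)=1,$$

and $\Phi<1$ on $[0,s)$.

**Theorem 2.** *Under Assumption 1, let $\eta=(\alpha/p)^{1/\nu}$. There are $C,d_2>0$ such that, whenever $p\ge C\alpha$ and $0<d(x)\le d_2$,*

$$\frac1C\Big(\frac{\eta}{\eta+d(x)}\Big)^{\sigma}\le\delta_p(x)\le C\Big(\frac{\eta}{\eta+d(x)}\Big)^{\sigma},$$

$$\frac1C\Big(\frac{\eta}{\eta+d(x)}\Big)^{s}\le\epsilon_p(x)\le C\Big(\frac{\eta}{\eta+d(x)}\Big)^{s}.$$

*The upper bounds hold on all of $\{d>0\}=\mathcal X_{\rm E}\setminus\mathcal X_{\rm C}$. For any $\alpha_0>0$, the constants can be chosen independently of $\alpha\ge\alpha_0$.*

*Sketch of proof.* From margin $-z$, failure can be delayed for about $\log_\lambda(1/z)$ steps, at a discounted cost of order $pz^\nu$. The penalty is therefore ineffective in a layer of width $\eta$. Entering this layer in one step has probability of order $(\eta/d)^\sigma$, which gives $\delta_p$.

The policy error also registers later visits to the layer. Under $\pi^\star$, each step near the boundary multiplies the margin by approximately $\lambda U$, where $U$ has law $\mathrm{Beta}(\sigma,m)$. The equation $\Phi(s)=1$ reads $\gamma\,\mathbb E(\lambda U)^{-s}=1$, and the discounted probability of reaching the layer is of order $(\eta/d)^s$. See Appendix A.3.

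Consequently, for small $\delta$ and $\epsilon$ and for $0<d(x)\le d_2$, the least threshold beyond which $\delta_p(x)\le\delta$ and $\epsilon_p(x)\le\epsilon$ is, up to constant factors,

$$\alpha\,d(x)^{-\nu}\max\{\delta^{-\nu/\sigma},\ \epsilon^{-\nu/s}\}.$$

Also, if states of arbitrarily small positive margin exist, then $\bar\delta_p$ stays bounded away from zero. The convergence in Theorem 1(ii) therefore cannot be made uniform.

### 5.3 Safe policies from the relaxed problem

The mode is still safe for all time, provided that it starts outside the layer.

**Corollary 2.** *Under Assumption 1, there is $K_1$ such that the following holds for $p$ large. If $d(x)\ge K_1\eta$ and $a$ maximizes $Q_p(x,\cdot)$, then $d(f(x,a))\ge K_1\eta$. Every policy that selects such maximizers is therefore safe from $\{d\ge K_1\eta\}$.*

### 5.4 The effect of action noise

Consider the scalar system

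$$X_{t+1}=\lambda X_t+A_t+W_t,\qquad \lambda>1. \tag{2}$$

Here $\mu$ is uniform on $\mathcal A=[-1,1]$, and the $W_t$ are independent and uniform on $[-\varsigma,\varsigma]$, with $0<\varsigma<1/\lambda$. Set $\bar x=(1-\varsigma)/(\lambda-1)$ and $\mathcal X_{\rm C}=\{|x|\ge L\}$, where $L>\bar x$. The indicator is canonical, and $r$ is any bounded measurable reward.

**Theorem 3.** *Let $|x|<\bar x$ and $\lambda|x|+1+\varsigma>\bar x$, so that both safe and unsafe actions exist at $x$. As $p\to\infty$, both $\delta_p(x)$ and $\epsilon_p(x)$ are of the form*

$$\exp\Big(-(1+o(1))\sqrt{2\ln\lambda\,\ln p}\,\Big).$$

*Sketch of proof.* After a small violation, the noise usually returns the state to the kernel. Against a policy that tries to recover, a violation of size $z$ causes failure with probability about $\exp(-\ln^2z/(2\ln\lambda))$. Equating this to $1/p$ gives the width of the layer. See Appendix A.5.

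**Answers to the questions.** Theorem 1 answers Question 1 positively. For Question 2, the penalty threshold for a policy error $\epsilon\to0$ is as follows.

| Setting | Threshold |
|---|---|
| Finitely many actions and $\Delta>0$, uniformly in $x$ | $(\alpha/\Delta)\ln(1/\epsilon)+O(1)$ |
| Assumption 1, at a fixed state near the boundary | $\Theta(\epsilon^{-\nu/s})$ |
| System (2), at a state as in Theorem 3 | $\exp\big((1+o(1))\ln^2(1/\epsilon)/(2\ln\lambda)\big)$ |

## 6 Examples

In both examples, $\mu$ is uniform and $r$ is bounded and Lipschitz.

### 6.1 Linear systems with one unstable mode

Let $x=(\xi,\zeta)$ with $\xi'=\lambda\xi+\langle v,a\rangle$, and let $\zeta$ follow any Lipschitz dynamics. Put $\bar v=\max_a\langle v,a\rangle$ and $\bar\xi=\bar v/(\lambda-1)$. Suppose that $\{|\xi|\ge L_2\}\subset\mathcal X_{\rm C}\subset\{|\xi|\ge L_1\}$ for some $L_2\ge L_1>\bar\xi$.

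**Proposition 1.** *Assumption 1 holds with $m=n$ if $\mathcal A=[-1,1]^n$ and all $v_i\ne0$. It holds with $m=(n+1)/2$ if $\mathcal A$ is the Euclidean unit ball of $\mathbb R^n$ and $v\neq0$.*

This includes system (2) without noise, whose rates are thus polynomial.

### 6.2 Pendulum

The semi-implicit Euler discretization of the torque-limited inverted pendulum is

$$\theta_{t+1}=2\theta_t-\theta_{t-1}+k(\sin\theta_t+a_t),\qquad|a_t|\le\bar a,$$

with $k>0$ and $0<\bar a<1$. The state is $(\theta_{t-1},\theta_t)\in(-\pi/2,\pi/2)^2$. If $|\theta_{t+1}|\ge\pi/2$, the system moves to an absorbing failure state $\dagger$. Apart from the simulator's velocity clipping, these are the pendulum dynamics and constraint used in [1].

**Proposition 2.** *Assumption 1 holds with $m=1$ and with $\lambda>1$ given by $\lambda+1/\lambda=2+k\sqrt{1-\bar a^2}$.*

For the pendulum, therefore, $\sigma=1/(1-\gamma)$ and $s$ is the positive root of $1-(1-\gamma)s=\gamma\lambda^{-s}$.

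## 7 Conclusion

With entropy regularization, failure penalties recover the constrained policy wherever the constrained value is finite. The required penalty can be logarithmic, polynomial or superpolynomial in the inverse accuracy, and finite models exhibit only the first behavior.

The sharp rates are less general than the convergence theorem. Theorem 2 assumes a single expansion rate along the boundary, and Theorem 3 treats a scalar system. We leave open the exact exponents for kernels with corners or with a varying expansion rate.

## Appendix A: Proofs

Replacing $(r,p)$ by $(r/\alpha,p/\alpha)$, we assume throughout that $\alpha=1$.

### A.1 Proof of Theorem 1

The soft Bellman operator is a $\gamma$-contraction on bounded measurable functions. For the moment, let $V_p$ denote its fixed point. For any policy $\pi$,

$$\mathrm{KL}(\pi\|\pi_p)=\mathrm{KL}(\pi\|\mu)-\int Q_p\,d\pi+V_p$$

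at every state. Summing along trajectories gives

$$J(x,\pi)-p\bar\rho(x,\pi)=V_p(x)-\mathbb E^\pi_x\sum_t\gamma^t\,\mathrm{KL}\big(\pi(\cdot|X_t)\,\|\,\pi_p(\cdot|X_t)\big). \tag{3}$$

Hence $V_p$ is the penalized value and $\pi_p$ attains it.

**The limit.** The functions $V_p$ are uniformly bounded above and decrease to a measurable function $V_\infty$. By monotone convergence, $Q_p\downarrow Q_\infty$, where $Q_\infty=r+\gamma PV_\infty$ on $\{c=0\}$ and $Q_\infty=-\infty$ elsewhere. Dominated convergence in (1) gives $e^{V_\infty}=\int e^{Q_\infty}d\mu$.

On $D=\{V_\infty>-\infty\}$, let $\pi_\infty$ have density $e^{Q_\infty-V_\infty}$ with respect to $\mu$. Elsewhere let $\pi_\infty=\mu$. Started in $D$, this policy almost surely stays in $D$ and incurs no cost $c$.

At each state of $D$ its density is bounded, so its relative entropy is finite, and

$$V_\infty=\int(r+\gamma PV_\infty)\,d\pi_\infty-\mathrm{KL}(\pi_\infty\|\mu).$$

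All terms are bounded above, so we may iterate this identity. After $n$ steps, the remainder is at most $\gamma^n\sup V_\infty$. Hence $V_\infty\le J(\cdot,\pi_\infty)$ on $D$.

Conversely, $J(x,\pi)\le V_p(x)$ for all $p$ whenever $\bar\rho(x,\pi)=0$. Therefore

$$V_\infty(x)=\sup\{J(x,\pi):\bar\rho(x,\pi)=0\}\qquad\text{for all }x, \tag{4}$$

and $\pi_\infty$ attains the supremum on $D$.

**Part (i).** Take the canonical indicator, for which zero risk is equivalent to safety at every state. Then (4) gives $V=V_\infty$ and $\pi^\star=\pi_\infty$ on $\mathcal X_{\rm E}$. If $\pi$ is another solution from $x$, then (3) gives $\mathrm{KL}(\pi(\cdot|x)\|\pi_p(\cdot|x))\le h_p(x)\to0$. The same holds for $\pi^\star$, so the two agree at $x$ by Pinsker's inequality.

**Part (ii).** For any dynamic indicator, (4) gives $V_\infty=V$ on $\mathcal X_{\rm V}$. Let $x\in\mathcal X_{\rm E}$. Since $\pi^\star$ is safe from $x$, we have $c(x,a)=0$ for $\mu$-almost every $a\in\mathcal A_{\rm E}(x)$. On that set, therefore,

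$$\frac{d\pi_p}{d\pi^\star}(a|x)=\exp\big(\gamma Ph_p(x,a)-h_p(x)\big)\ge e^{-h_p(x)}. \tag{5}$$

Thus $\pi_p(\cdot|x)\ge e^{-h_p(x)}\pi^\star(\cdot|x)$, which gives $\epsilon_p\le1-e^{-h_p}$. Taking $B=\mathcal A_{\rm E}(x)$ gives $\delta_p\le\epsilon_p$.

**Part (iii).** We may assume $\bar\delta_p<1$. On $\mathcal X_{\rm E}$, condition $\pi_p(\cdot|x)$ on $\mathcal A_{\rm E}(x)$. The resulting policy stays in $\mathcal X_{\rm E}$ and is safe from it. Its relative entropy with respect to $\pi_p$ is $-\ln(1-\delta_p(x))$. By (3),

$$h_p\le-\frac{\ln(1-\bar\delta_p)}{1-\gamma}.$$

Part (ii) and Bernoulli's inequality give $\bar\epsilon_p\le1-(1-\bar\delta_p)^{1/(1-\gamma)}\le\bar\delta_p/(1-\gamma)$. ∎

### A.2 Proof of Corollary 1

Shift $r$ so that $\inf r=0$. Every value of $J$ lies in the interval $I=(1-\gamma)^{-1}[-\ln|\mathcal A|,\sup r]$, which has length $K$. Hence $V_p+pR^\star\in I$, and in particular $R^\star=-\lim V_p/p$ is measurable. Also,

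$$Q_p+pR=r+\gamma P(V_p+pR^\star)\in I.$$

Since $R^\star=0$ on $\mathcal X_{\rm V}$, it follows that

$$e^{-K-pR(x,a)}\le|\mathcal A|\,\pi_p(a|x)\le e^{K-pR(x,a)}\qquad(x\in\mathcal X_{\rm V}).$$

This gives $|\mathcal A|^{-1}e^{-K-\Delta p}\le\bar\delta_p\le e^{K-\Delta p}$, and Theorem 1(iii) gives the remaining bounds. If $\mathcal X$ is finite, then $\bar\delta_p\to0$ by Theorem 1(ii), so $\Delta>0$. ∎

### A.3 Proof of Theorem 2

The constant $C$ may change from line to line, and $\lesssim,\gtrsim,\asymp$ denote bounds up to such constants. No constant depends on $x$ or $p$. Constants depend on $r$ only through upper bounds on its supremum norm and Lipschitz constant, which gives the stated uniformity in $\alpha$.

Decrease $u_0$, and then $d_0$, so that:

- the density in (A1) is $\asymp t^{m-1}$;
- $4\lambda d_0\le u_0$;
- on $\mathcal S$, $\Lambda$ lies between $\lambda_0d$ and $2\lambda d$, for some $\lambda_0\in(1,\lambda)$.

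Let $d_1\le d_0$ be a value of $t'$ given by (A3) for $t=d_0$. Set $\beta=m/(1-\gamma)$, so that

$$\gamma\beta+m=\beta,\qquad\sigma=\gamma\beta+1,\qquad\gamma=\lambda^{-\nu},\qquad p=\eta^{-\nu}.$$

On $\mathcal S$ we have $\mu\{u\le t\}\lesssim t^m$ for all $t>0$, and hence

$$\int e^{-(u/\eta)^\nu/C}\,d\mu\lesssim\eta^m. \tag{6}$$

Define $Y_p=\exp(V_p-p\mathbf 1_{\mathcal X_{\rm C}}/\gamma)$. Then $Y_p\le C$ and $e^{Q_p}=e^rY_p(x')^\gamma$. Moreover,

$$Y_p(x)=\int e^{r}\,Y_p(x')^\gamma\,d\mu\qquad(x\notin\mathcal X_{\rm C}), \tag{7}$$

$$\ln Y_p(x)=\sup_\pi\Big[J(x,\pi)-\frac p\gamma\,\mathbb E_x^\pi\sum_{t\ge0}\gamma^t\mathbf 1_{\mathcal X_{\rm C}}(X_t)\Big]\qquad(x\in\mathcal X). \tag{8}$$

By (4), $Y_p$ decreases to $Y=e^V\mathbf 1_{\mathcal X\setminus\mathcal X_{\rm C}}$.

**Lemma 1 (Boundary layer).** *For $p$ large,*

$$Y_p\lesssim\eta^\beta e^{-(|d|/\eta)^\nu/C}\ \text{ on }\{d\le0\},\qquad Y_p\asymp(d_++\eta)^\beta\ \text{ on }\{d\ge-\eta\}.$$

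*Consequently, $Y\asymp d_+^\beta$.*

*Proof.* **Step 1: time to failure.** Consider any trajectory, put $z_t=-d(X_t)$, and suppose $z_0>0$. While it is in the strip,

$$z_{t+1}\ge\lambda_0z_t\qquad\text{and}\qquad z_{t+1}\ge\lambda z_te^{-Cz_t^\kappa}.$$

The first inequality bounds the sum of $z_t^\kappa$ over this period by a constant. The second then gives $z_t\gtrsim\lambda^tz_0$. By (A4) and boundedness of $d$, failure occurs by time $\log_\lambda(1/z_0)+C$. The discounted sum in (8) is therefore $\gtrsim z_0^\nu$. Splitting the penalty into two halves gives

$$Y_p\le Y_{p/2}\,e^{-(|d|/\eta)^\nu/C}\qquad\text{on }\{d\le0\},\text{ for all }p>0. \tag{9}$$

**Step 2: upper bound outside.** Let $M(p)=\sup_{d\le0}Y_p$. If $-d_0\le d\le0$, then $d'\le-u$, so (7), (9) and (6) give $Y_p\lesssim M(p/2)^\gamma\eta^m$. If $d<-d_0$, then (9) gives $Y_p\lesssim e^{-p/C}\lesssim\eta^\beta$.

Thus $\bar M(p)=p^{\beta/\nu}M(p)$ satisfies

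$$\bar M(p)\le C\max\{1,\bar M(p/2)^\gamma\}\qquad(p\ge2).$$

It is bounded on $[1,2]$. Since $\gamma<1$, it is bounded on $[1,\infty)$. Applying (9) again proves the first claim.

**Step 3: upper bound inside.** Let $N=\sup_{d>0}Y_p/(d+\eta)^\beta$, which is finite. The ratio is at most $C$ where $d>d_0$. For $0<d\le d_0$, split the integral (7) into two parts.

- The actions with $u\le4\lambda d$ have measure $\lesssim d^m$ and satisfy $d'\le2\lambda d$. They contribute $\lesssim\max\{1,N\}^\gamma(d+\eta)^\beta$.
- The other actions satisfy $d'\le-u/2$. By Step 2 and (6), they contribute $\lesssim\eta^\beta$.

So $N\le C\max\{1,N\}^\gamma$, and hence $N\le C$.

**Step 4: lower bounds.** For $t\le u_0$, define a policy $\pi^{(t)}$ as follows. In the strip it is $\mu$ conditioned on $\{u\le t\}$. On $\{d>d_0\}$ it is $\mu$ conditioned on $\{d'\ge d_1\}$. Elsewhere it is $\mu$. Its relative entropy is everywhere at most $m\ln(1/t)+C$, so

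$$J(\cdot,\pi^{(t)})\ge\beta\ln t-C.$$

If $d(x)>0$, take $\varrho=\min\{d(x),d_1\}$ and $t=(\lambda_0-1)\varrho$. The set $\{d\ge\varrho\}$ is invariant, so the policy is safe from $x$. Thus $Y_p(x)\ge Y(x)\gtrsim d(x)^\beta$.

If $d(x)\ge-\eta$, take $t=\eta$, and define

$$z_0=\eta,\qquad z_{j+1}=\lambda z_j(1+Cz_j^\kappa)+\eta.$$

Let $n$ be the first index with $z_n>d_0$. By induction, $d(X_j)\ge-z_j$ for $j\le n$, so there is no failure before time $n$.

Since $z_{j+1}\ge\lambda z_j$, we have $z_{j+1}/(\lambda z_j)\le1+Cz_j^\kappa+\lambda^{-j}$, and the product of these factors over $j<n$ is bounded. Hence $d_0<z_n\lesssim\lambda^n\eta$, so $p\gamma^n\le C$. Now (8) gives $Y_p(x)\gtrsim\eta^\beta$. ∎

Lemma 1 shows that $\mathcal X_{\rm E}\setminus\mathcal X_{\rm C}=\{d>0\}$ and $\mathcal A_{\rm E}(x)=\{d'>0\}$. On $\{d>0\}$,

$$\pi^\star(da|x)=e^rY(x')^\gamma\,\mu(da)/Y(x),$$

and $\phi=\ln(Y/d^\beta)$ is bounded. We write $\mathbb P^\star$ and $\mathbb E^\star$ for probability and expectation under $\pi^\star$.

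**Lemma 2 (The constrained policy near the boundary).** *There is $\kappa_1>0$ such that the following holds for $0<d\le d_0$. The function $a\mapsto r(x,a)+\gamma\phi(x')$ has oscillation $O(d^{\kappa_1})$ on $\{d'>0\}$. Under $\pi^\star$, the density of $d'/\Lambda$ is $e^{O(d^{\kappa_1})}$ times the $\mathrm{Beta}(\sigma,m)$ density.*

*Proof.* Call two states *$t$-close* if their margins lie in $(0,t]$ and their distance is at most $t^\kappa$. Let $\omega(t)$ be the supremum of $|\phi(x)-\phi(y)|$ over such pairs, or zero if there are none. The function $\omega$ is bounded.

Let $x$ and $y$ be $t$-close, with $t\le d_0$. Take an action at each that leads to a positive margin. Both actions have $u\le2\lambda t$, so by (A2) they are $O(t^\kappa)$ apart. Their rewards differ by $O(t^\kappa)$, and their successors are $\Gamma t$-close for a constant $\Gamma>1$.

We have

$$e^{\phi(x)}=d^{-\beta}\int_{u<\Lambda}e^{r+\gamma\phi(x')}(\Lambda-u)^{\sigma-1}d\mu,$$

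while (A1) gives

$$d^{-\beta}\int_{u<\Lambda}(\Lambda-u)^{\sigma-1}d\mu=b(x)\,\lambda^\beta\,\mathrm B(\sigma,m)\,e^{O(d^\kappa)}.$$

Comparing these formulas at $x$ and $y$ yields $\omega(t)\le Ct^\kappa+\gamma\,\omega(\Gamma t)$.

Choose $\kappa_1\in(0,\kappa]$ with $\gamma\Gamma^{\kappa_1}<1$. Since $\omega$ is bounded, enlarging $C$ gives $\omega(t)\le Ct^{\kappa_1}+\gamma\,\omega(\Gamma t)$ for all $t>0$. Iterating gives $\omega(t)\lesssim t^{\kappa_1}$.

Taking $y=x$ above proves the oscillation bound. The density claim follows from this bound, (A1), and the formula for $\pi^\star$. ∎

We record three consequences. For fixed $z\in[0,\sigma)$ and $0<d\le d_0$,

$$\gamma\,\mathbb E^\star[d'^{-z}]=\Phi(z)\,d^{-z}\big(1+O(d^{\kappa_1})\big). \tag{10}$$

The density $q_x$ of $d'$ under $\pi^\star$ satisfies

$$q_x(y)\asymp y^{\sigma-1}d^{-\sigma}\qquad(0<y\le d\le d_0), \tag{11}$$

because $y/\Lambda\le1/\lambda_0<1$ in this range. Finally, (A3) and Lemma 1 give $q_x(y)\lesssim y^{\sigma-1}$ for $y\le d_1$ and $d>d_0$. Hence, for fixed $z\in[0,\sigma)$,

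$$\mathbb E^\star[d'^{-z}]\le C\qquad(d>d_0). \tag{12}$$

**Lemma 3 (Discounted hitting probability).** *For $0<t\le d_1$, let $\tau$ be the first time $n\ge0$ with $d(X_n)\le t$, and let $H_t(x)=\mathbb E^\star_x\gamma^\tau$. Uniformly in $t$, $H_t\lesssim(t/d)^s$ on $\{d>0\}$. There is also $d_2\in(0,d_0]$, independent of $t$, such that $H_t\gtrsim\min\{1,(t/d)^s\}$ on $\{0<d\le d_2\}$.*

*Proof.* Choose $s_1$ with $\max\{0,s-\kappa_1\}<s_1<s$, so that $\Phi(s_1)<1$. By (10), for sufficiently small $d$,

$$\big|\gamma\mathbb E^\star d'^{-s}-d^{-s}\big|\le Cd^{\kappa_1-s}\le d^{-s_1}-\gamma\mathbb E^\star d'^{-s_1}.$$

For the remaining values of $d$, all these terms are bounded, by (10) and (12). For a large constant $K_0$, the functions

$$\psi_\pm=d^{-s}\pm(d^{-s_1}+K_0)$$

therefore satisfy $\gamma\mathbb E^\star\psi_+(x')\le\psi_+(x)$ and $\gamma\mathbb E^\star\psi_-(x')\ge\psi_-(x)$ on $\{d>0\}$.

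Thus $\gamma^n\psi_+(X_n)$ is a positive supermartingale. Optional stopping gives $t^{-s}H_t\le\psi_+\lesssim d^{-s}$, which is the upper bound.

For the lower bound, let $d(x)>t$. The process $\gamma^n\psi_-(X_n)$ is a submartingale, integrable because $|\psi_-|\le\psi_+$. Stop it at $\tau\wedge n$, and note that $\psi_-\le t^{-s}$ before time $\tau$. Letting $n\to\infty$ gives

$$\psi_-(x)\le\mathbb E_x^\star\big[\gamma^\tau d(X_\tau)^{-s};\ \tau<\infty\big].$$

At any state of margin greater than $t$, (11), (12) and $s<\sigma$ give

$$\mathbb E^\star[d'^{-s};\,d'\le t]\le Ct^{-s}\,\mathbb P^\star(d'\le t)+C.$$

Apply this at $X_n$ on the event $\{\tau>n\}$, multiply by $\gamma^{n+1}$, and sum over $n$. We obtain $\psi_-(x)\le Ct^{-s}H_t(x)+C$. For $d\le d_2$ with $d_2$ small, $\psi_--C\ge d^{-s}/2$, which proves the claim. If $d(x)\le t$, then $H_t(x)=1$. ∎

*Proof of Theorem 2.* We take $p$ large, so that $\eta\le d_1$.

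**Upper bound on $\delta_p$.** For $d>\eta$, put $I_p(x)=\int_{d'\le\eta}e^rY_p(x')^\gamma d\mu$. We claim that

$$I_p\lesssim\eta^\sigma d^{m-1}\asymp Y\cdot(\eta/d)^\sigma. \tag{13}$$

By Lemma 1, the integrand is $\lesssim\eta^{\sigma-1}e^{-(|d'|/\eta)^\nu/C}$. In the strip, for $y\le\eta$,

$$(\lambda_0-1)d\le\Lambda-y\le2\lambda d\,(1+|y|/\eta).$$

The density of $d'$ under $\mu$ at $y\in[\Lambda-u_0,\eta]$ is therefore $\lesssim d^{m-1}(1+|y|/\eta)^m$. Integrating over $y$ gives $\lesssim\eta^\sigma d^{m-1}$. The actions with $u>u_0$ have $d'\le-u_0/2$, and contribute $\lesssim e^{-p/C}\lesssim\eta^{\sigma+m}\lesssim\eta^\sigma d^{m-1}$.

For $d>d_0$, the same argument applies with the bounded density on $[-d_1,d_1]$ from (A3). This proves (13). Hence $\delta_p\le I_p/Y\lesssim(\eta/d)^\sigma$ for $d>\eta$. For $d\le\eta$, the required bound is trivial.

**Lower bound on $\delta_p$.** Let $0<d\le d_0$. The actions with $-\eta\le d'\le-\eta/2$ have $u\asymp d+\eta$ and $u\le u_0$. Their measure is therefore $\asymp\eta(d+\eta)^{m-1}$. By Lemma 1,

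$$\delta_p\gtrsim\frac{\eta^{\sigma-1}\cdot\eta\,(d+\eta)^{m-1}}{(d+\eta)^\beta}=\Big(\frac\eta{\eta+d}\Big)^\sigma.$$

**Upper bound on $\epsilon_p$.** Let $g=Y_p/Y-1=e^{h_p}-1\ge0$. This function is bounded on $\{d>\eta\}$. On that set, (7) reads

$$1+g(x)=I_p(x)/Y(x)+\mathbb E^\star\big[(1+g(x'))^\gamma;\ d'>\eta\big].$$

By (11), $(\eta/d)^\sigma\lesssim\mathbb P^\star(d'\le\eta)+\eta^\sigma$, where the last term covers $d>d_0$. Using (13) and $(1+g)^\gamma\le1+\gamma g$, we get

$$g(x)\le C\,\mathbb P^\star(d'\le\eta)+C\eta^\sigma+\gamma\,\mathbb E^\star[g(x');\ d'>\eta].$$

Iteration and Lemma 3 give

$$h_p\le g\lesssim H_\eta+\eta^\sigma\lesssim(\eta/d)^s\qquad(d>\eta). \tag{14}$$

Since $\epsilon_p\le\min\{1,h_p\}$ by Theorem 1, the upper bound follows.

**Lower bound on $\epsilon_p$.** Integrating (5) against $\pi^\star$ and applying Jensen's inequality gives $h_p(x)\ge\gamma\mathbb E^\star h_p(x')$. So $\gamma^nh_p(X_n)$ is a nonnegative supermartingale. By Lemma 1, $h_p\ge1$ on $\{0<d\le\eta/C_0\}$ for some $C_0\ge1$. Optional stopping and Lemma 3 give

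$$h_p\ge H_{\eta/C_0}\gtrsim\min\{1,(\eta/d)^s\}\qquad(0<d\le d_2). \tag{15}$$

Let $C_1$ be a constant valid in both (14) and (15). Fix $\zeta\in(0,1)$ with $\gamma\zeta^{-s}\ge C_1(C_1+1)$.

Suppose first that $\eta/\zeta\le d\le d_2$, and let $B=\{a:0<d'\le\zeta d\}$. On $B$,

$$\gamma h_p(x')-h_p(x)\ge\big(\gamma\zeta^{-s}/C_1-C_1\big)(\eta/d)^s\ge(\eta/d)^s.$$

By (11), $\pi^\star(B|x)\gtrsim\zeta^\sigma$. Then (5) gives $\pi_p(B|x)-\pi^\star(B|x)\gtrsim(\eta/d)^s$.

If instead $d<\eta/\zeta$, then $\epsilon_p\ge\delta_p\gtrsim1$. ∎

### A.4 Proof of Corollary 2

Let $d\ge K_1\eta$. By (A1) and (A3), some action has $d'\gtrsim d$. Since $e^{Q_p}=e^rY_p(x')^\gamma$, Lemma 1 shows that every maximizer has $d'_++\eta\gtrsim d$. For $K_1$ large, this gives $d'\ge d/C_2>\eta$, with $C_2$ independent of $K_1$. By (14), $h_p(x')\lesssim K_1^{-s}$.

For actions with $d'>0$,

$$Q_p(x,a)=r(x,a)+\gamma\phi(x')+\gamma\beta\ln d'+\gamma h_p(x').$$

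In the strip, compare the maximizer with actions whose $u$ tends to zero. Lemma 2 and $h_p\ge0$ give

$$\ln(d'/\Lambda)\ge-C(d^{\kappa_1}+K_1^{-s}).$$

Fix $K_1$ large and $d_3\le d_0$ small, so that the right side is at least $-\ln\lambda_0$ for $d\le d_3$. Then $d'\ge\Lambda/\lambda_0\ge d$ for such $d$. For $d>d_3$, we have $d'\ge d_3/C_2\ge K_1\eta$ once $p$ is large. ∎

### A.5 Proof of Theorem 3

Put $d(x)=\bar x-|x|$ and $z(x,a)=|\lambda x+a|+\varsigma-\bar x$. Given $(x,a)$, the next margin is at least $-z$ and has a density at most $1/\varsigma$. The condition $\varsigma<1/\lambda$ gives $\bar x>1/\lambda>\varsigma$.

**Step 1: a safe policy.** For $d>0$, the interval $\{a:z\le0\}$ has length $\min\{2,\,2(\bar x-\varsigma),\,\lambda d\}\asymp d$. Let $\pi^0$ be uniform on it. This policy keeps $d>0$ almost surely, and its relative entropy is at most $\ln(C/d)$. At each time $t\ge1$, the expectation of this bound is at most a constant, by the density bound. Hence

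$$V\ge J(\cdot,\pi^0)\ge\ln d-C\qquad\text{on }\{d>0\}. \tag{16}$$

**Step 2: the risk of a violation.** Suppose $z(x,a)\ge z_0$, with $z_0>0$ small. By symmetry, assume $\lambda x+a>0$. Fix $\zeta\in(0,1)$ with $\lambda_1=(1-\zeta)\lambda>1$, and let $n$ be least with $(1-\zeta)\lambda_1^nz_0\ge L-\bar x$.

Consider the event that $W_t\ge\varsigma-\zeta\lambda_1^tz_0$ for $0\le t\le n$. On it, whatever the later actions, induction gives

$$X_{t+1}\ge\bar x+(1-\zeta)\lambda_1^tz_0\qquad(0\le t\le n).$$

In particular, $X_{n+1}\in\mathcal X_{\rm C}$. The $t$-th condition has probability at least $\lambda_1^{t-n}/C$, with $C$ depending on $\zeta$. The risk is therefore at least $\gamma^nC^{-n-1}\lambda_1^{-n(n+1)/2}$.

Since $n=\log_{\lambda_1}(1/z_0)+O(1)$ and $\zeta$ can be arbitrarily small, the risk under any continuation is at least

$$\exp\Big(-(1+o(1))\frac{\ln^2z_0}{2\ln\lambda}\Big)\qquad(z_0\to0). \tag{17}$$

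Together with (16), this shows that $\mathcal A_{\rm E}(x)=\{z\le0\}$ when $d>0$.

From now on, let $\eta=\exp(-\sqrt{2\ln\lambda\ln p})$, and fix an arbitrary $\zeta\in(0,1)$.

**Step 3: upper bound.** Take $z_0=\eta^{1-\zeta}$. By (17), actions with $z\ge z_0$ have $Q_p\le C-p^\zeta$ for $p$ large. Actions with $0<z<z_0$ have measure at most $z_0$. Hence $\int_{z>0}e^{Q_p}d\mu\lesssim z_0$, uniformly in the state.

Let $H$ be the supremum of $Ph_p$ over all pairs with $d>0$ and $z\le0$. It is finite, by (16) and the density bound. Equations (1), (5) and (16) give $e^{h_p}\le e^{\gamma H}+Cz_0/d$, and so

$$h_p\le\gamma H+\ln(1+Cz_0/d).$$

Integrating against the density of the next margin gives $H\le\gamma H+Cz_0\ln(1/z_0)$. Therefore

$$\epsilon_p(x)\le h_p(x)\lesssim z_0\ln(1/z_0)+z_0/d(x).$$

**Step 4: lower bound.** Take $z_1=\eta^{1+\zeta}$, and play an action with $0<z\le z_1$. Afterwards, follow $\pi^0$ where $d>0$.

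Where $d\le0$, we have $z=-\lambda d+u$ with $u=1+a\operatorname{sign}x$. There, play uniformly on $\{u\le z_1\}$. Once the margin is positive, it stays so. Until then, $Z_t=z(X_t,A_t)$ satisfies $Z_{t+1}\le\lambda Z_t+z_1$, so $Z_t\le C_3\lambda^tz_1$ with $C_3=\lambda/(\lambda-1)$.

Let $n$ be least with $C_3\lambda^nz_1\ge L-\bar x$. Failure requires $d(X_1),\dots,d(X_n)\le0$. By the density bound, this has probability at most

$$\prod_{t<n}\frac{C_3\lambda^tz_1}{\varsigma}\le C^n\lambda^{-n(n+1)/2}=p^{-(1+\zeta)^2+o(1)}.$$

The expected penalty is thus bounded as $p\to\infty$.

The expected entropy cost at each time $t\ge1$ is also bounded. On $\{d>0\}$ this follows as in Step 1. On $\{d\le0\}$ the cost is $\ln(2/z_1)$, and it is incurred with probability at most $z_1/\varsigma$.

Hence $Q_p(x,a)\ge-C$ whenever $0<z\le z_1$. At the given state, $z(x,\cdot)$ is 1-Lipschitz and takes both signs, so these actions have measure at least $z_1/2$ for $p$ large. Since $V_p\le C$, we obtain $\delta_p(x)\gtrsim z_1$.

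As $\delta_p\le\epsilon_p$ and $\zeta$ is arbitrary, Steps 3 and 4 prove the theorem. ∎

### A.6 Proof of Proposition 1

Take $d=\max\{\bar\xi-|\xi|,-1\}$, with $d_0$ and $u_0$ small. The strip has two parts at positive distance from each other. On the part where $\xi>0$, we have $\xi'>0$ and

$$d'=\max\{\lambda d-(\bar v+\langle v,a\rangle),\,-1\}.$$

The other part is symmetric.

Near $t=0$, the density of $\bar v+\langle v,a\rangle$ is proportional to $t^{n-1}$ for the cube, and to $(t(2\bar v-t))^{(n-1)/2}$ for the ball. In both cases, $a$ is within $O(u^{1/2})$ of the unique minimizer of $\langle v,\cdot\rangle$. This gives (A1) and (A2) with $\kappa=1/2$.

The density of $\langle v,a\rangle$ is bounded above, and it is bounded below on compact subintervals of $(-\bar v,\bar v)$. If $d\ge t$, the value $-(\lambda-1)\xi$ keeps $\xi$ fixed and is at distance at least $(\lambda-1)t$ from $\pm\bar v$. Values near it give $d'\ge t/2$. This proves (A3).

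Finally, $|\xi'|-\bar\xi\ge\lambda(|\xi|-\bar\xi)$, which gives (A4). ∎

### A.7 Proof of Proposition 2

Let $\Theta=[-\pi/2,\pi/2]$, $\theta_*=\arcsin\bar a$ and $G(\theta)=2\theta+k(\sin\theta-\bar a)$. From $x=(y,\theta)$, the next angle is

$$\theta'=G(\theta)-y+k(a+\bar a).$$

**The boundary curve.** For $a=-\bar a$, the point $(\theta_*,\theta_*)$ is a saddle with eigenvalues $\lambda^{\pm1}$. By the stable manifold theorem [13, Section 6.2], a saddle of a smooth planar diffeomorphism has a smooth, forward invariant local curve tangent to its stable eigenvector. Here that curve is a graph $y=\chi(\theta)$ with $\chi'(\theta_*)=\lambda$. On a small compact interval $I$ around $\theta_*$, we thus have

$$\chi'>1,\qquad\chi+\chi^{-1}=G.$$

The formula $G-\chi^{-1}$ extends $\chi$ to $\chi(I)\cap\Theta$. It preserves both properties, because $G'\ge2$ on $\Theta$. Since $|\chi(\theta)-\theta|$ increases away from $\theta_*$, finitely many such extensions cover $\Theta$. Then $\varphi=\chi^{-1}$ is a smooth increasing contraction of $\Theta$ into its interior, with fixed point $\theta_*$.

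Put $e(y,\theta)=\varphi(y)-\theta$. For $x\in\Theta^2$,

$$e(\theta,\theta')=\chi(\varphi(y))-\chi(\theta)-k(a+\bar a)=T(x)\,e(x)-k(a+\bar a), \tag{18}$$

where $T(x)\ge\min_\Theta\chi'>1$ is the average of $\chi'$ between $\theta$ and $\varphi(y)$. The symmetry $(x,a)\mapsto(-x,-a)$ gives the corresponding identity for $e(-x)$.

We claim that $e(x)+e(-x)=\varphi(y)+\varphi(-y)$ is positive for all $y\in\Theta$, and hence bounded below. Otherwise, start at $x=(y,-\varphi(-y))$, where $e(-x)=0$ and $e(x)\le0$, and always play $\bar a$. Then $e(-x)$ remains zero, so the orbit stays in $\Theta^2$. But (18) forces $e(x)\to-\infty$, a contradiction.

**The margin.** Define

$$\ell(y)=\prod_{n\ge1}\frac{\chi'(\varphi^n(y))}{\lambda}.$$

Since $\varphi$ is a contraction, $\ln\ell$ is bounded and Lipschitz. Also, $\ell(\varphi(y))\,\chi'(\varphi(y))=\lambda\ell(y)$. Set

$$d(x)=\min\{\ell(y)e(x),\ \ell(-y)e(-x)\},\qquad d(\dagger)=-1.$$

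**(A1) and (A2).** For $d_0$ small, the strip consists of two mirror-image parts at positive distance from each other. Consider the part where $e(x)$ is small. Unless the successor is $\dagger$, the minimum defining $d'$ is attained by its first term. Then (18) gives $d'=\Lambda-u$ with

$$\Lambda=\ell(\theta)\,T(x)\,e(x),\qquad u=k\,\ell(\theta)(a+\bar a).$$

Since $\theta=\varphi(y)-e(x)$, we have $\ell(\theta)T(x)=\lambda\ell(y)+O(|e(x)|)$. Hence $\Lambda=\lambda d+O(d^2)$.

Moreover, $\theta'=\varphi(\theta)-e(\theta,\theta')$, and $\varphi(\Theta)$ lies in the interior of $\Theta$. So for $d_0$ and $u_0$ small, no action with $k\ell(\theta)(a+\bar a)\le u_0$ leads to $\dagger$. Actions that do lead to $\dagger$ have $u=\Lambda+1>u_0$. Thus (A1) and (A2) hold with $m=\kappa=1$, $b=1/(2k\bar a\,\ell(\theta))$ and $a^\circ=-\bar a$.

**(A3).** Let $d>0$. Under $\mu$, the angle $\theta'$ is uniform on

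$$\big[\varphi(\theta)-T(x)e(x),\ -\varphi(-\theta)+T(-x)e(-x)\big],$$

an interval of length $2k\bar a$. Its overlap with $[-\varphi(-\theta),\varphi(\theta)]$ has length $\gtrsim d$. On the middle third of the overlap, $d'\gtrsim d$. Apart from the atom at $-1$, the law of $d'$ has a bounded density, because $d'$ is the minimum of two affine functions of $a$ whose slopes are bounded away from zero.

**(A4).** If $d\le-t$, then $e(x)$ or $e(-x)$ is at most $-t/C$. By (18), its absolute value grows geometrically until failure. Since $e$ is bounded on $\Theta^2$, failure occurs within a number of steps depending only on $t$. ∎
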